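# A Short Consistency Proof for Bayesian Boundary Detection with Non-Local Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Bayesian model selection (BMS) procedure of Jiang, Yin and Dominici consistently estimates the number and locations of mean changes. The procedure keeps the candidate points whose Bayes factors exceed one, and a missed change point is ruled out by looking at the missed point with the largest jump. The argument needs no Laplace approximation and gives a finite-sample bound for data-dependent candidate sets. The original theorem cannot be proved exactly as printed, because each of its three rate statements has a counterexample. We prove its consistency claims under its finite-variance assumption, for a fixed minimal jump and with its Bayes factor hypothesis read uniformly over the candidates. Under two further tail conditions, we obtain two of the printed rates and a corrected form of the remaining one.

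## 1 Introduction

The BMS procedure [5] detects mean changes in two stages. A screening stage proposes well-separated candidate points, and a refinement stage chooses among them by maximizing a marginal likelihood. The main result of [5], its Theorem 2, asserts that refinement recovers the number and locations of the change points from a suitable candidate set. Our statements and numbering refer to the submitted manuscript of that paper, which we have not compared with the proceedings version.

The proof in [5] rests on four lemmas obtained by Laplace approximation. It compares the estimate with models having one more or one fewer change point, assumes that the maximizer is unique, and ends by appealing to the argument for Theorem 3.3 of Du, Kao and Kou [3]. We know of no other proof for this estimator. Among related results, Niu and Zhang [8] prove a finite-sample coverage bound for thresholded differences of local means. Konrad, Vashold and Crespo Cuaresma [7] prove window-level consistency for a different procedure with an inverse moment prior.

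Our proof consists of a pointwise bound on an integrand, a maximal inequality, and one deterministic argument. Its ingredients have the following sources.

- The factorization of the marginal likelihood appears in display (17) of [5]. That such a factorization reduces selection to thresholding is familiar from orthogonal designs; see, for example, [2].
- Arguing deterministically on one good event follows [8], and the use of the Hájek–Rényi inequality around a change point follows Bai [1].
- Choosing the largest missed jump adapts the standard proof that a strictly diagonally dominant matrix is nonsingular [9].
- The non-local priors and their Bayes factor rates are due to Johnson and Rossell [6].

The printed theorem needs correction. Section 2.3 sets it beside the version we prove, and Section 3 shows why the changes are needed.

## 2 Consistency of Bayesian change point detection

### 2.1 Probability model

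We observe $Y_l=f_l+\epsilon_l$ for $l=1,\ldots,n$. The mean $f$ is constant on each $[t_j,t_{j+1})$, where $1=t_0<t_1<\cdots<t_{p_0+1}=n+1$ and $p_0\ge1$. Write $\mathcal T_0=\{t_1,\ldots,t_{p_0}\}$ and $\lambda=\min_j(t_{j+1}-t_j)$. The jumps $\Delta_t=f_t-f_{t-1}$, $t\in\mathcal T_0$, satisfy $|\Delta_t|>\delta>0$, and $J=\max_t|\Delta_t|$.

The errors are independent, with mean zero and variance at most $\sigma^2$. We call them *sub-Gaussian* if $E e^{\theta\epsilon_l}\le e^{\theta^2\sigma^2/2}$ for all $\theta$ and $l$.

The candidates $\tau_1<\cdots<\tau_{K_n}$ may depend on the data. With $\tau_0=1$ and $\tau_{K_n+1}=n+1$, they cut the sequence into blocks $I_k=[\tau_k,\tau_{k+1})$ of lengths $n_k\ge n_I$, where $n_I$ is a given positive integer. Averages over an interval $I$ are written $\bar Y(I)$ and $\bar\epsilon(I)$.

The prior $\Pi$ has a fixed symmetric density $\pi$ that is positive away from zero. This covers the three choices in [5], listed here with the rates $a_m$ assigned to them there.

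| Prior | $\pi(\mu)$ proportional to | $a_m$ |
|---|---|---|
| Local | $\exp\{-\mu^2/(2\omega^2)\}$ | $m^{-1/2}$ |
| Moment | $\mu^{2v}\exp(-\mu^2/2)$ | $m^{-v-1/2}$ |
| Inverse moment | $\lvert\mu\rvert^{-q-1}\exp\{-(\nu/\mu^2)^s\}$ | $\exp(-m^{s/(s+1)})$ |

Let $L_k(\mu)=\exp[-\sum_{l\in I_k}\{Y_l-\bar Y(I_{k-1})-\mu\}^2]$ for $1\le k\le K_n$. A set $\mathcal T$ of candidates has marginal likelihood

$$\Pr(\mathbf Y_n\mid\mathcal T)=\prod_{\tau_k\notin\mathcal T}L_k(0)\prod_{\tau_k\in\mathcal T}\int L_k(\mu)\pi(\mu)\,d\mu .$$

The refinement stage ranks the candidates by $\Pr(\mathbf Y_n\mid\{\tau_k\})$. It keeps the top $\hat p$, where $\hat p\in\{0,\ldots,K_n\}$ maximizes the marginal likelihood of the set kept. We denote the result by $\widehat{\mathcal T}=\{\hat t_1<\cdots<\hat t_{\hat p}\}$. Ties may be broken arbitrarily.

### 2.2 Change point detection

Put $D_k=\bar Y(I_k)-\bar Y(I_{k-1})$. Expanding the square gives the Bayes factor at $\tau_k$:

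$$B_k=\int\frac{L_k(\mu)}{L_k(0)}\pi(\mu)\,d\mu=\int\exp\{n_k\mu(2D_k-\mu)\}\pi(\mu)\,d\mu. \tag{1}$$

Up to a factor free of $\mathcal T$, the marginal likelihood is $\prod_{\tau_k\in\mathcal T}B_k$. The procedure therefore multiplies the $B_k$ in decreasing order and stops where the product is largest, so

$$\{\tau_k:B_k>1\}\subseteq\widehat{\mathcal T}\subseteq\{\tau_k:B_k\ge1\}. \tag{2}$$

The theorem in [5] has one hypothesis on the coverage of the candidate set and one on the Bayes factors of false candidates. We express these through

$$\gamma_n=\Pr(\text{some change point has no candidate within distance }n_I),$$

$$\alpha_n(r)=\Pr(B_k\ge1\text{ for some }\tau_k\text{ at distance more than }r\text{ from }\mathcal T_0).$$

The hypothesis in [5] corresponds to $r=0$. A positive $r$ weakens it.

**Theorem 1.** *Let $\lambda>2n_I$ and $0\le r<n_I/2$. Suppose that $g>0$ satisfies*

$$g\le\Big(\frac12-\frac{n_I}{\lambda}\Big)\delta-\frac{4rJ}{\lambda},\qquad \Pi[g/4,g/2]\,\exp(n_Ig^2/16)>1. \tag{3}$$

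*Then*

$$\Pr\Big(\hat p=p_0\text{ and }\max_j|\hat t_j-t_j|\le r\Big)\ge1-\alpha_n(r)-\beta_n-\gamma_n,$$

*where $\beta_n=576\,p_0\sigma^2/(n_Ig^2)$. For sub-Gaussian errors one may take $\beta_n=4p_0\exp\{-n_Ig^2/(288\sigma^2)\}$.*

The proof is in the Appendix. The one obstacle is that a block may run past a neighboring change point, whose jump could cancel the one being tested. This cannot happen to the largest missed jump. A neighbor with a larger jump has been found, so it lies almost at the end of the block. Neighbors with smaller jumps carry too little weight, because $n_I/\lambda<1/2$.

### 2.3 Number of change points

From now on $p_0$ is fixed. Theorem 2 of [5] makes the following assumptions.

- **(H1)** $n_I/\log n\to c\in(0,\infty]$, $n_I^{1/2}\delta/\sigma\to\infty$, and $\limsup n_I/\lambda<1/2$.
- **(H2)** The candidates are more than $n_I$ apart, and $\gamma_n=O[\min\{\exp(-n_I\delta^2),a_{n_I}\}]$.
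- **(H3)** $B_k=O_p(a_{n_k})$ for $\tau_k\notin\mathcal T_0$, where $a_m\to0$.

Its conclusions are

$$\Pr(\hat p=p_0)=1-O[\max\{\exp(-n_I\delta^2),a_{n_I}\}], \tag{R1}$$

$$\Pr\Big(\sup_{\hat t\in\widehat{\mathcal T}}\inf_{t\in\mathcal T_0}|\hat t-t|\le n_I\Big)=1-O\{\exp(-n_I\delta^2)\}, \tag{R2}$$

$$\Pr\Big(\sup_{t\in\mathcal T_0}\inf_{\hat t\in\widehat{\mathcal T}}|\hat t-t|<n_I\Big)=1-O(a_{n_I}). \tag{R3}$$

We read (H3) uniformly, as $\max_{\tau_k\notin\mathcal T_0}B_k=O_p(a_{n_I})$. For bounded $K_n$ and decreasing $a_m$ this adds nothing.

**Theorem 2.** *Assume (H1)–(H3), with $\delta$ fixed.*

*(i) We have $\Pr(\widehat{\mathcal T}=\mathcal T_0)\to1$. In particular, the probabilities in (R1)–(R3) all tend to one.*

*(ii) Suppose also that the errors are sub-Gaussian with bounded $\sigma$, and that $\alpha_n(0)=O(a_{n_I})$. Let $a_m$ be one of the three rates above, or any rate with $\log(1/a_m)=o(m)$. Then*

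$$\Pr(\widehat{\mathcal T}=\mathcal T_0)=1-O(a_{n_I}).$$

*Hence (R1) and (R3) hold as printed, and (R2) holds with $a_{n_I}$ in place of $\exp(-n_I\delta^2)$.*

The condition on $n_I/\log n$ is used only to ensure $n_I\to\infty$. No smoothness of the prior, uniqueness of the maximizer, or upper bound on the jumps is required. Part (i) also allows $\delta\to0$, provided that (3) eventually holds with $r=0$ and $g$ a fixed multiple of $\delta$.

By Markov's inequality, $\alpha_n(0)=O(a_{n_I})$ holds if the uniform bound in (H3) holds in expectation. It does not follow from a bound in probability. The rate printed in (R2) appears to come from an interchange of two displays, since the argument in [5] itself arrives at $a_{n_I}$ for that event.

### 2.4 Candidate points

Theorem 2 shows that (H3) is strong: together with the other assumptions, it forces the candidate set to contain $\mathcal T_0$ with probability tending to one. For inexact candidates one should use Theorem 1 with $r>0$. The next result verifies the Bayes factor hypothesis in both situations. It is not used in the proofs of the theorems.

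Let $A(m)=\int e^{-m\mu^2/2}\pi(\mu)\,d\mu$. For the local, moment and inverse moment priors, respectively, $A(m)$ is

$$(1+m\omega^2)^{-1/2},\qquad(1+m)^{-v-1/2},\qquad O[\exp\{-(\nu m/2)^{s/(s+1)}\}]. \tag{4}$$

With $\nu=2$, the value used in [5], each is $O(a_m)$.

**Proposition 1.** *Let $\lambda>2n_I$ and $0\le r<n_I/2$. Suppose that every block has length at most $\rho n_I$, and that every change point has a candidate within distance $r$. Put $b=rJ/\sqrt{n_I}$.*

*(i) If the candidates are nonrandom and $K_n,\rho,\sigma,b$ are bounded, then the largest Bayes factor among candidates farther than $r$ from $\mathcal T_0$ is $O_p\{A(n_I)\}$.*

*(ii) For sub-Gaussian errors,*

$$\alpha_n(r)\le2N\,e^{b^2/(2\sigma^2)}A(n_I)^{1/(32\rho\sigma^2)},$$

*where $N=K_n+1$ for nonrandom candidates and $N=n^2$ in general.*

For example, take the inverse moment prior and sub-Gaussian errors. Let $\rho,\sigma,\delta,J$ be fixed, $r=O(\sqrt{n_I})$, and $\limsup n_I/\lambda<1/2$. Theorem 1 then gives consistency for any data-dependent candidates meeting the conditions of Proposition 1, provided that $n_I^{s/(s+1)}/\log n\to\infty$. For the choice $n_I\asymp(\log n)^{3/2}$ in [5], this holds when $s>2$.

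## 3 Counterexamples

### 3.1 The sequence with normal errors

Let the errors be $N(0,\sigma^2)$ with $\sigma>0$ fixed, let the prior be $N(0,1/2)$, and put $m=n_I+1$. When $n_k=m$, formula (1) becomes

$$B_k=(m+1)^{-1/2}\exp\{m^2D_k^2/(m+1)\}. \tag{5}$$

**Example 1 (the rates).** Take $n=6m$, $\delta=1$, a single jump of size 2 at $t_1=3m+1$, and candidates $\tau_k=km+1$ for $k=1,\ldots,5$. For $k\ne3$ we have $D_k\sim N(0,2\sigma^2/m)$, so (H1), (H2) and the uniform (H3) hold. With $Z$ standard normal, these $k$ satisfy

$$\Pr(B_k>1)=\Pr\Big\{Z^2>\frac{(m+1)\log(m+1)}{4\sigma^2m}\Big\}=m^{-1/(8\sigma^2)+o(1)}.$$

Since $|\tau_1-t_1|>n_I$, statement (R2) fails for every $\sigma$. This includes $\sigma^2<1/4$, where all the assumptions of Theorem 2(ii) hold.

Further, $B_3$ is independent of $B_1$ and $\Pr(B_3>1)\to1$. Thus $\Pr(\hat p\ge2)\ge m^{-1/(8\sigma^2)+o(1)}$, and (R1) fails for $\sigma^2>1/4$. The condition on $\alpha_n(0)$ therefore cannot be dropped.

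**Example 2 (uniformity).** Take $\sigma=\delta=1$, $n=2m^2$, a jump of size 2 at $t_1=m^2+1$, and $\tau_k=km+1$ for $1\le k<2m$. Each false candidate separately has $B_k=O_p(m^{-1/2})$. However, the $B_k$ with odd $k<m$ are independent, and each exceeds one with probability $m^{-1/8+o(1)}$. Hence $\hat p\to\infty$ in probability.

**Example 3 (small jumps).** In Example 1, change the jump to $2\delta$, where $m\delta^2=\log\log m$. Assumptions (H1)–(H3) still hold. Now $mD_3^2=O_p(\log\log m)$, so $B_3\to0$ in probability by (5), and the change point is missed.

**Example 4 (the tolerance).** In Example 2, use only the two candidates $t_1\pm\lceil m/2\rceil$. Both lie within $n_I/2+1$ of $t_1$. The three block averages tend to $0,1,2$, so both candidates are selected with probability tending to one, by Lemma 1 below. Thus the restriction $r<n_I/2$ is essentially sharp. In particular, it is not enough to impose (H3) at the "$n_I$-flat" points of [5], those at least $n_I$ from every change point.

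### 3.2 The sequence with heavy-tailed errors

**Example 5.** Take three segments of length $h=3n_I$ with means $0,2,0$, and let the candidates be exactly the two change points. Use $\delta=1$, the inverse moment prior, and Student $t(5)$ errors. Then (H1)–(H3) hold, and $\alpha_n(0)=\gamma_n=0$.

Write $D_1=2-\epsilon_1/h+V$, where $V$ is independent of $\epsilon_1$ and $\Pr(|V|\le1)\to1$. Given such a $V$, the event $|D_1|\le1/h$ says that $\epsilon_1$ lies in a certain interval of length 2 inside $[0,3h+1]$. The $t(5)$ density there is at least a constant multiple of $h^{-6}$.

On this event, inequality (8) below gives $B_1\le A(h)e^{2/h}<1$ for large $h$. So $t_1$ is missed with probability at least a constant multiple of $n_I^{-6}$, which contradicts both (R1) and (R3). Some tail condition on the errors is therefore needed for these rates.

## 4 Conclusion

The BMS refinement is a thresholding rule, and its consistency follows from one maximal inequality and an examination of the largest missed jump. The printed rates do not follow from the printed assumptions. Two of them hold under explicit tail conditions, and (R2) must be weakened. Like the original theorem, our results take the properties of the candidate set as hypotheses. We make no claim that a particular screening algorithm supplies them.

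## Appendix

## A Proofs

We use two classical maximal inequalities.

- **Hájek–Rényi [4].** If $S_m$ are the partial sums of independent centered variables $X_m$, and $0<b_1\le b_2\le\cdots$, then $\Pr(\max_m|S_m|/b_m\ge\eta)\le\eta^{-2}\sum_m\operatorname{Var}(X_m)/b_m^2$.
- **Ville [10].** A nonnegative supermartingale starting at 1 ever reaches $x>0$ with probability at most $1/x$.

**Lemma 1.** *If $0<x<y\le|D_k|$, then $B_k\ge\Pi[x,y]\exp(n_Ix^2)$.*

**Proof.** By symmetry, let $D_k>0$. For $\mu\in[x,y]$ we have $\mu(2D_k-\mu)\ge\mu^2\ge x^2$. Restrict the integral (1) to this interval. $\square$

**Lemma 2.** *With probability at least $1-\beta_n$, we have $|\bar\epsilon(I)|\le g/4$ for every interval $I=[x,y)$ of length at least $n_I$ such that $x$ or $y$ is within $n_I$ of a change point.*

**Proof.** Put $\eta=g/12$. From each $t\in\mathcal T_0$, form the partial sums $S_m$ of $\epsilon_t,\epsilon_{t+1},\ldots$ and those of $\epsilon_{t-1},\epsilon_{t-2},\ldots$. Suppose that all $2p_0$ sequences satisfy

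$$|S_m|\le\eta\max(m,n_I)\quad\text{for all }m. \tag{6}$$

The ends of $I$ are within $n_I$ and $n_I+|I|$ of one change point. Hence $|\sum_{l\in I}\epsilon_l|\le\eta(2n_I+|I|)\le3\eta|I|$, as required.

Since $\sum_m\max(m,n_I)^{-2}\le2/n_I$, the Hájek–Rényi inequality shows that a given sequence violates (6) with probability at most $2\sigma^2/(n_I\eta^2)$.

For sub-Gaussian errors, a violation gives $|S_m|\ge\eta(m+n_I)/2$. One of the two supermartingales $\exp\{(\pm\eta S_m-m\eta^2/2)/\sigma^2\}$ then reaches $\exp\{n_I\eta^2/(2\sigma^2)\}$. By Ville's inequality, this has probability at most $2\exp\{-n_I\eta^2/(2\sigma^2)\}$. In either case, summing over the $2p_0$ sequences gives $\beta_n$. $\square$

### Proof of Theorem 1

Outside an event of probability at most $\gamma_n+\alpha_n(r)+\beta_n$, the following hold:

(a) every change point has a candidate within $n_I$;

(b) every point of $\widehat{\mathcal T}$ is within $r$ of a change point, by (2);

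(c) the conclusion of Lemma 2.

The rest of the proof is deterministic. Call a change point *missed* if no point of $\widehat{\mathcal T}$ lies within $r$ of it. Suppose that some are missed. Let $t$ be a missed point with the largest $|\Delta_t|$, and let $\tau_k$ be a candidate nearest to $t$.

Let $w$ be the tent function that equals 1 at $\tau_k$, vanishes outside $(\tau_{k-1},\tau_{k+1})$, and is linear on each side of $\tau_k$ in between. Averaging $f_l=f_1+\sum_{u\in\mathcal T_0}\Delta_u\mathbf 1(l\ge u)$ over the two blocks gives

$$D_k=\sum_{u\in\mathcal T_0}w(u)\Delta_u+\bar\epsilon(I_k)-\bar\epsilon(I_{k-1}). \tag{7}$$

Consider a change point $u\ne t$ with $w(u)>0$. We have $|u-\tau_k|\ge\lambda-n_I>n_I$. By (a), its distance $d$ to the outer end of its block is therefore at most $n_I$, and $d\le r$ if $u$ is not missed. Thus each side of the tent contains at most one such $u$, and

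$$w(u)\le\frac{d}{d+\lambda-n_I}\le\begin{cases}n_I/\lambda&\text{always},\\ 2r/\lambda&\text{if }u\text{ is not missed}.\end{cases}$$

Now look at the side of the tent containing $t$, taking either side if $t=\tau_k$. We have $w(t)\ge1/2$, since $t$ is at least as close to $\tau_k$ as to $\tau_{k\pm1}$. (The ends $\tau_0$ and $\tau_{K_n+1}$ are at least $\lambda$ away from $t$.) If this side also contains such a $u$, its length is at most $|u-t|+2n_I\le2|u-t|$, and so even $w(t)-w(u)\ge1/2$. Allowing for the other side,

$$w(t)-\sum_{u\ne t}w(u)\ge\frac12-\frac{n_I}{\lambda}.$$

Every missed $u$ has $|\Delta_u|\le|\Delta_t|$, and the other change points contribute at most $4rJ/\lambda$ in total to (7). By (c) and (3),

$$|D_k|\ge\Big(\frac12-\frac{n_I}{\lambda}\Big)|\Delta_t|-\frac{4rJ}{\lambda}-\frac g2\ge\frac g2 .$$

Lemma 1 and (3) now give $B_k>1$, so $\tau_k\in\widehat{\mathcal T}$ by (2). By (b), $\tau_k$ is within $r$ of a change point. That point must be $t$, because all the others are more than $n_I$ away. This contradicts the choice of $t$.

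So no change point is missed. Both $\widehat{\mathcal T}$ and $\mathcal T_0$ have spacings greater than $2r$. Together with (b), this makes "within distance $r$" an order-preserving bijection between them. $\square$

### Proof of Theorem 2

Fix $0<\kappa<1/2-\limsup n_I/\lambda$, and apply Theorem 1 with $r=0$ and $g=\kappa\delta$. Condition (3) holds for large $n$, since $n_I\to\infty$ and $\Pi[g/4,g/2]$ is a positive constant. Assumptions (H1), (H2) and (H3) give $\beta_n\to0$, $\gamma_n\to0$ and $\alpha_n(0)\to0$, respectively. This proves (i).

In (ii), $\beta_n=O(e^{-c'n_I})$ for some $c'>0$, so all three terms are $O(a_{n_I})$. Finally, $\widehat{\mathcal T}=\mathcal T_0$ implies each of the events in (R1)–(R3). $\square$

### Proof of (4) and Proposition 1

The first two expressions in (4) follow by rescaling $\mu$. For the third, put $x=m\mu^2/2$ and $y=(\nu/\mu^2)^s$. The weighted arithmetic–geometric mean inequality gives

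$$x+\frac{y}{s+1}\ge x^{s/(s+1)}y^{1/(s+1)}=(\nu m/2)^{s/(s+1)}.$$

The remaining factor in the integrand, $|\mu|^{-q-1}e^{-sy/(s+1)}$, is integrable and free of $m$. This proves (4).

Substituting $2D_k\mu\le2D_k^2+\mu^2/2$ in (1) gives

$$B_k\le A(n_k)\exp(2n_kD_k^2). \tag{8}$$

Let $W=\sqrt{n_I}\max_k|\bar\epsilon(I_k)|$, and let $\tau_k$ be farther than $r$ from $\mathcal T_0$. Identity (7) holds for every candidate. Any change point $u$ with $w(u)>0$ is within $r$ of the outer end of its block. There are thus at most two such points, each with $w(u)\le r/n_I$. Hence $|D_k|\le2(W+b)/\sqrt{n_I}$, and (8) gives

$$B_k\le A(n_I)\exp\{16\rho(W^2+b^2)\}$$

simultaneously for all these candidates.

For nonrandom candidates, $EW^2\le(K_n+1)\sigma^2$, which proves (i). For sub-Gaussian errors, a union bound over the at most $N$ possible blocks gives $\Pr(W^2\ge z)\le2Ne^{-z/(2\sigma^2)}$ for every real $z$. Taking $z=\log\{1/A(n_I)\}/(16\rho)-b^2$ proves (ii). $\square$
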